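\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,stmaryrd,booktabs,enumitem}
\usepackage[sf,bf]{titlesec}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\set}[1]{\llbracket #1\rrbracket}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
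\title{\sffamily No Number of Epochs Replaces Fresh Batches:\\
The Generalization Gap and the Sample Complexity\\ of Smooth Nonconvex Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive batch size schemes are meant to reduce the generalization gap of large-batch training, but their guarantees concern either the training loss or an unlimited stream of fresh data. We determine, up to a logarithm, how many training examples are needed to find an $\eps$-stationary point of a smooth nonconvex population risk in high dimension when examples can be reused for any number of epochs. With initial gap $\Delta$, smoothness $L$, gradient variance $\sigma^2$, and disjoint batches of size at least $b$, the answer is $(\Delta L/\eps^2)\max\{b,\sigma^2/\eps^2\}$. The lower bound holds for all randomized first-order methods. At one extreme, every full-batch method needs $\exp(\Omega(\Delta L/\eps^2))$ examples, even when each loss is smooth, and this is tight. At the other extreme, unrestricted access to per-example gradients still requires $\widetilde\Omega(\eps^{-4})$ examples, or $\widetilde\Omega(\eps^{-3})$ under mean-squared smoothness. These two rates were previously known as lower bounds on the number of gradient evaluations. It follows that the batch size selected by the norm test is the threshold at which the generalization gap appears, and that one epoch under this test is nearly optimal among all multi-epoch methods.
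\end{abstract}

\section{Introduction}
Large batches make good use of parallel hardware, but models trained with them often do worse on new data \citep{keskar2017}. Whether this generalization gap is intrinsic has been debated. In experiments, longer training and careful tuning can shrink or remove it \citep{hoffer2017,shallue2019}. Another remedy is to let the batch grow during training. \citet{lau2024} do so for \textsc{AdaGrad} with the norm test of \citet{byrd2012}, which keeps the batch size proportional to the gradient variance divided by the squared gradient norm. They report a narrower gap over hundreds of epochs, and they prove convergence on the training loss.

A theory of the gap has to count distinct examples, whereas oracle complexity counts gradient evaluations. For smooth nonconvex objectives, $\Theta(\eps^{-4})$ stochastic gradients are necessary and sufficient to bring the gradient norm below $\eps$ \citep{ghadimi2013,arjevani2023}. Only $O(\eps^{-2})$ examples are needed to estimate the gradient at one fixed point. It is therefore conceivable that a good optimizer, given enough epochs, could succeed with about $\eps^{-2}$ examples, perhaps using full batches throughout. The batch size would then affect computation alone.

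We show that this is impossible. In the worst case, a batch supports only logarithmically many steps of progress on the population risk, however often it is revisited and whichever optimizer is used.

\subsection{Contributions}
Our first result establishes a generalization gap for all optimizers. If $n$ examples are accessed through $J$ disjoint batches, then no method can guarantee a squared population gradient below order $\Delta L/(J\log n)$ (Theorem~\ref{thm:gap}). For large batches this is tight, logarithm included (Proposition~\ref{prop:reuse}). In particular, full-batch training needs exponentially many examples on problems that minibatch training solves with polynomially many.

Our second result removes every restriction on batches. Any method, with any reshuffling and any number of epochs, needs $\widetilde\Omega(\Delta L\sigma^2/\eps^4)$ examples (Theorem~\ref{thm:sample}). To our knowledge, the best previous lower bound that allows unlimited reuse was of order $\sigma^2/\eps^2$.

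The two results locate a statistical critical batch size at $\sigma^2/\eps^2$ (Corollary~\ref{cor:critical}). This is the size that the norm test selects. One epoch under the test is consequently optimal in the number of steps and, up to a logarithm, in the number of examples.

\paragraph{Scope of the results.}
The lower bounds are worst-case statements in very high dimension, and the dimension grows linearly with the number of queries. The generalization criterion is the norm of the population gradient. Theorem~\ref{thm:gap} concerns batches assembled from a fixed collection of disjoint blocks. Reshuffling individual examples between epochs is covered by Theorem~\ref{thm:sample} only.

\section{Related Work}
\subsection{Large-Batch Training}
In nonsmooth stochastic convex optimization, gradient descent can generalize worse than SGD \citep{amir2021a}. The closest precedent for Theorem~\ref{thm:gap} is due to \citet{amir2021b}, who show in that setting that every full-batch method needs $\Omega(\eps^{-4})$ iterations to reach excess risk $\eps$. That separation is polynomial and disappears with enough iterations. Ours is exponential and persists for every iteration budget. \citet{vansover2025} prove that multi-pass SGD can overfit quickly on nonsmooth convex losses. For smooth nonconvex losses, stability bounds for constant step sizes deteriorate exponentially with the number of steps \citep{hardt2016}, and uniform convergence of gradients depends on the dimension \citep{mei2018}.

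\subsection{Adaptive Sampling Methods}
The norm test and the inner product test are due to \citet{byrd2012} and \citet{bollapragada2018}. The statistic in the norm test is also the gradient noise scale of \citet{mccandlish2018}, who use it to predict when larger batches begin to waste computation. \citet{lau2024} obtain $O(1/K)$ rates for the squared gradient norm of \textsc{AdaGrad} and \textsc{AdaGrad-Norm} under exact tests. \citet{jastrzebski2026} proves such a rate for an implementable rule based on past gradients, with fresh samples. These works do not compare with what data reuse could achieve.

\subsection{Lower Bounds for Stochastic Gradient Methods}
\citet{carmon2020} prove that $\Omega(\Delta L/\eps^2)$ queries are needed even with exact gradients. \citet{arjevani2023} prove lower bounds of order $\eps^{-4}$ under bounded variance and $\eps^{-3}$ under mean-squared smoothness. Their strongest oracle lets the method revisit an example, but each visit is charged. \citet{foster2019} distinguish sample complexity from oracle complexity and show that the former is $\widetilde\Theta(\sigma^2/\eps^2)$ for convex problems.

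Our construction borrows several devices. Random rotations with a radial cutoff are used as in \citet{carmon2020}. Noise is confined to the front of a chain as in \citet{arjevani2023}, and chains are combined in a direct sum as in \citet{fang2018}. Directions indexed by possible training sets appear in the counterexamples of \citet{feldman2016} and \citet{amir2021b}. That averages reveal the sample is central to \citet{hardt2014} and \citet{abbe2021}. What is new here is a uniformly smooth potential that identifies a batch from its average gradient without disclosing how to remove the batch's trace.

\section{Problem Formulation}
\subsection{Notation}
We write $\set n=\{1,\ldots,n\}$ and $t_+=\max\{t,0\}$. Norms are Euclidean, and tensor products and direct sums carry the induced inner products. A function is $L$-smooth if its gradient is $L$-Lipschitz. In the proofs, $O(\cdot)$ hides absolute constants only. A tilde hides logarithms.

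\subsection{Problem Setting}
An instance consists of a distribution and a continuously differentiable loss $f(\cdot;\xi)$ on $\RR^d$. We receive i.i.d.\ examples $\xi_1,\ldots,\xi_n$. The population risk and the loss of a nonempty batch $\calB\subset\set n$ are
\[
F(x)=\Ex f(x;\xi),\qquad F_\calB(x)=\frac1{|\calB|}\sum_{i\in\calB}f(x;\xi_i).
\]
A point is \emph{$\eps$-stationary} if $\|\nabla F(x)\|\le\eps$.

\begin{assumption}[Smoothness and bounded variance]\label{ass:main}
The risk $F$ is $L$-smooth and $F(0)-\inf F\le\Delta$. For all $x$, we have $\Ex\nabla f(x;\xi)=\nabla F(x)$ and $\Ex\|\nabla f(x;\xi)-\nabla F(x)\|^2\le\sigma^2$.
\end{assumption}

\section{Multi-Epoch Methods and the Norm Test}
\begin{definition}[Methods]\label{def:method}
A \emph{$Q$-query method} is a randomized procedure that adaptively chooses at most $Q$ pairs $(x_k,\calB_k)$, observes $F_{\calB_k}(x_k)$ and $\nabla F_{\calB_k}(x_k)$, and outputs a point. It \emph{uses at most $J$ blocks} if, in every run, there are at most $J$ disjoint subsets of $\set n$ such that each queried batch is a union of some of them. These blocks may depend on the run.
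\end{definition}

Iterates need not lie in the span of past gradients, so \textsc{AdaGrad}, \textsc{Adam}, line searches and injected noise are all allowed. Full-batch training uses one block. Shuffling once and then cycling through batches of size $b$ uses $n/b$ blocks. Data-parallel training in which $J$ workers report gradients of their own shards uses $J$ blocks. Some restriction on overlaps is needed for a batch size to be meaningful, since two batches differing by one example reveal that example's gradient.

By \emph{one epoch under the exact norm test} we mean that step $k$ uses $b_k$ previously unused examples, where $b_k$ is the least positive integer with
\begin{equation}\label{eq:test}
\frac1{b_k}\Ex_\xi\|\nabla f(x_k;\xi)-\nabla F(x_k)\|^2\le\eta^2\|\nabla F(x_k)\|^2,\qquad \eta\in(0,1).
\end{equation}
As in \citet{lau2024}, this test is an idealization that involves population quantities.

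\section{Complexity Analysis}
\paragraph{Comparison with existing bounds.}
Table~\ref{tab:rates} lists the number of distinct examples needed in unrestricted dimension.

\begin{table}[h]
\centering\small
\caption{Examples needed for $\eps$-stationarity with unlimited reuse. All parameters other than $\eps$ and $b$ are fixed. The earlier lower bound known to us in these settings is $\Omega(\eps^{-2})$ \citep{foster2019}.}
\label{tab:rates}
\begin{tabular}{lll}
\toprule
Access to the data & Lower bound (this work) & Upper bound\\
\midrule
full batch, smooth losses & $\exp(\Omega(\eps^{-2}))$ & $\exp(O(\eps^{-2}))$, Proposition~\ref{prop:reuse}\\
blocks of size at least $b$ & $\widetilde\Omega(b\eps^{-2}+\eps^{-4})$ & $O(b\eps^{-2}+\eps^{-4})$, one epoch\\
arbitrary & $\widetilde\Omega(\eps^{-4})$ & $O(\eps^{-4})$, \citet{ghadimi2013}\\
arbitrary, mean-squared smooth & $\widetilde\Omega(\eps^{-3})$ & $O(\eps^{-3})$, \citet{fang2018}\\
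\bottomrule
\end{tabular}
\end{table}

\subsection{Main Results}
Throughout this section, $c>0$ is a sufficiently small absolute constant. We say that a method \emph{fails} on an instance if, with probability at least $9/10$, neither its output nor any of its query points is $\eps$-stationary.

\begin{theorem}[The generalization gap]\label{thm:gap}
Let $n\ge2$ and $J,Q\ge1$. Suppose that $0<\eps\le c\sigma$ and
\[
\eps^2\le\frac{c\,\Delta L}{J\log n}.
\]
There is a dimension $d$ in which every $Q$-query method that uses at most $J$ blocks fails on some instance satisfying Assumption~\ref{ass:main}. In this instance, every loss is $L$-smooth, has $f(0;\xi)-\inf f(\cdot;\xi)\le\Delta$, and satisfies $\|\nabla f(x;\xi)-\nabla F(x)\|\le\sigma$ for all $x$.
\end{theorem}

The training loss in Theorem~\ref{thm:gap} is easy to optimize. Within $K$ steps, gradient descent finds a point at which its squared gradient is at most $2\Delta L/K$. The failure is therefore one of generalization. The threshold on $\eps$ does not depend on $Q$.

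\begin{theorem}[Sample complexity with unlimited reuse]\label{thm:sample}
Let $Q\ge1$. Suppose that $0<\eps\le c\sigma$, $\eps^2\le c\Delta L$, and
\[
n\le\frac{c\,\Delta L\sigma^2}{\eps^4\log(\Delta L/\eps^2)}.
\]
There is a dimension $d$ in which every $Q$-query method fails on some instance satisfying Assumption~\ref{ass:main}. In this instance, $\|\nabla f(x;\xi)-\nabla F(x)\|\le\sigma$ everywhere, and
\[
\Ex\|\nabla f(x;\xi)-\nabla f(y;\xi)\|^2\le\bar L^2\|x-y\|^2\quad\text{for all }x,y,\qquad \bar L=L\sigma/\eps.
\]
\end{theorem}

Taking $L=\bar L\eps/\sigma$ gives the bound $\widetilde\Omega(\Delta\bar L\sigma/\eps^3)$ under mean-squared smoothness, provided that $\sigma\eps\le c\Delta\bar L$. This matches the rate of \citet{fang2018}.

Let $n^\star(\eps,b)$ be the least $n$ with the following property. For some finite $Q$ and in every dimension, there is a $Q$-query method with blocks of size at least $b$ whose output is $\eps$-stationary with probability at least $1/2$ on every instance satisfying Assumption~\ref{ass:main}.

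\begin{corollary}[Statistical critical batch size]\label{cor:critical}
Let $T=\Delta L/\eps^2\ge1/c$ and $\eps\le c\sigma$. For every $b\ge1$,
\[
\frac{c\,T}{\log(bT)}\max\Big\{b,\frac{\sigma^2}{\eps^2}\Big\}
\le n^\star(\eps,b)\le
45\,T\max\Big\{b,\frac{\sigma^2}{\eps^2}\Big\}.
\]
\end{corollary}

The next two upper bounds follow from standard descent and stability arguments. We include them to show what the lower bounds match.

\begin{proposition}[Logarithmic reuse]\label{prop:reuse}
Suppose that Assumption~\ref{ass:main} holds, that every loss is $L$-smooth, and that $b=\lfloor n/J\rfloor\ge2$. Starting from $0$, take $\lceil\frac14\log_2b\rceil$ gradient steps of size $1/L$ on each of $J$ disjoint batches of size $b$ in turn. A uniformly chosen query point $\hat x$ satisfies
\[
\Ex\|\nabla F(\hat x)\|^2\le\frac{8\Delta L}{J\log_2b}+\frac{4\sigma^2}{\sqrt b}.
\]
\end{proposition}

For smooth losses, fixed $\Delta,L,\sigma$, large $n$ and $J\le n^{1/4}$, the best achievable $\eps^2$ is thus $\Theta(\Delta L/(J\log n))$.

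\begin{proposition}[One epoch under the norm test]\label{prop:test}
Under Assumption~\ref{ass:main}, run SGD from $0$ with step size $1/(2L)$ and fresh batches chosen by \eqref{eq:test}. With probability at least $9/10$, it reaches an $\eps$-stationary point after at most $40\Delta L/\eps^2$ steps and $40(\Delta L/\eps^2)\lceil\sigma^2/(\eta^2\eps^2)\rceil$ examples.
\end{proposition}

\paragraph{Consequences for adaptive batch sizes.}
The step count in Proposition~\ref{prop:test} is optimal by \citet{carmon2020}. For fixed $\eta$, Theorem~\ref{thm:sample} shows that its number of examples is optimal up to a logarithm, even against methods that train for arbitrarily many epochs. By Corollary~\ref{cor:critical}, blocks much larger than $\sigma^2/\eps^2$ require proportionally more data. In this sense, the norm test closes the generalization gap. The same dependence on $\eps$ holds for \textsc{AdAdaGrad-Norm}: the proof of \citet{lau2024} applies to fresh batches and gives $O(\eps^{-2})$ steps, and the bound on $b_k$ is unchanged.

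\subsection{Outlines of Proofs}
Complete proofs are in Appendix~\ref{sec:proofs}.

\begin{proof}[Outline for Theorem~\ref{thm:gap}]
The risk is a chain of $J+1$ stages. At the entrance of a stage, example $z$ pushes in a direction $g_z$ made of a shared part and a private part. A method can form any combination of the batch averages of these vectors, but it cannot cancel their private parts.

The next $O(\log n)$ levels push toward successive tensor squares $y\mapsto y\otimes y$. Squaring amplifies the private parts. It also commutes with every orthogonal projection, so it gives no help in removing them. A decoder then converts the amplified tensor into labels, each a nonempty union of blocks. On any branch carrying a label, the examples in that label stop pushing. After $J$ stages, all blocks have been silenced. Most of the population still pushes, so the population gradient remains large.

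Formally, each choice of blocks determines a subspace that contains no approximate stationary point of the risk. Near this subspace, the batch losses do not depend on the normal directions, apart from a known quadratic term. A random rotation then confines every method to that neighborhood.
\end{proof}

\begin{proof}[Outline for Theorem~\ref{thm:sample}]
Take a direct sum of $m\asymp\sigma^2/\eps^2$ chains, and let each example push in only one of them. If $n\le mJ/2$, then at least half of the chains receive at most $J$ examples. Those chains cannot be completed, even with blocks of size one.
\end{proof}

\section{Concluding Remarks}
For smooth nonconvex risks in high dimension, the number of examples needed with unlimited reuse equals the number needed in one pass, up to a logarithm. The gradient noise scale therefore marks the point at which larger blocks begin to waste data as well as computation. Several questions remain open. We do not know whether the logarithm in Theorem~\ref{thm:sample} can be removed, whether polynomial dimension suffices, or whether the bounds persist when each sampled loss is revealed in full. It would also be useful to quantify the gap for large batches that are reshuffled example by example, under a limit on the number of epochs.

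\appendix
\section{Proofs of Main Text}\label{sec:proofs}

\subsection{Preparatory Definitions and Lemmas}
Fix $N\ge2$, and let $\calA$ be the family of nonempty subsets of $\set N$. A \emph{packing} $\calP$ is a possibly empty family of disjoint members of $\calA$ whose union $S$ has size $s\le N/2$. A set $A\in\calA$ is \emph{valid} for $\calP$ if it is a union of members of $\calP$.

Let $H$ be $\RR^N$ with the inner product
\[
\dotp{u}{u'}=\sum_zu_zu'_z+\Big(\sum_zu_z\Big)\Big(\sum_zu'_z\Big).
\]
Denote its standard basis by $(g_z)$, so that $\dotp{g_z}{g_{z'}}=1+\one\{z=z'\}$, and put $g_A=|A|^{-1}\sum_{z\in A}g_z$. The orthogonal projection $P_\calP$ onto $\operatorname{span}\{g_B:B\in\calP\}$ is
\begin{equation}\label{eq:proj}
(P_\calP u)_z=\frac1{|B|}\sum_{z'\in B}u_{z'}+\frac1{s+1}\sum_{z'\notin S}u_{z'}\quad(z\in B\in\calP),
\qquad (P_\calP u)_z=0\quad(z\notin S),
\end{equation}
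as one checks by pairing the residual with each $g_B$.

Let $\calC_r\subset H^{\otimes r}$ be the cone of tensors with nonnegative coefficients in the basis $g_{z_1}\otimes\cdots\otimes g_{z_r}$. By \eqref{eq:proj}, it is preserved by $P_\calP^{\otimes r}$. These cones, nonnegative orthants, and their direct sums are \emph{acute}: any two elements satisfy $\dotp p{p'}\ge0$, and hence $\|p+p'\|\ge\|p\|$.

\subsubsection{A Seminorm That Pays for Projections}
A seminorm of the following kind exists for any finite family of subspaces, because products of projections have bounded path length \citep{gunturk2019}. We need an explicit one.

\begin{lemma}\label{lem:seminorm}
For every $r\ge1$ there is a seminorm $\Gamma_r\le4rN^4\|\cdot\|$ on $H^{\otimes r}$ such that, for every packing $\calP$ and every $y$,
\[
\Gamma_r(y)-\Gamma_r(P_\calP^{\otimes r}y)\ge\|y-P_\calP^{\otimes r}y\|.
\]
\end{lemma}

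\begin{proof}
Expand $y=\sum_zg_z\otimes y_z$ along the $t$th factor. Then $\|y\|^2=\sum_z\|y_z\|^2+\|\sum_zy_z\|^2$. Set
\[
\Gamma^{(t)}(y)=3N^3\sum_z\|y_z\|+\sum_{z,z'}\|y_z-y_{z'}\|\le4N^4\|y\|.
\]
Let $P^{(t)}$ apply $P_\calP$ to this factor. By \eqref{eq:proj}, it can be carried out in two steps.

The first step adds $(s+1)^{-1}\sum_{z'\notin S}y_{z'}$ to each $y_z$ with $z\in S$ and sets the other coefficients to zero. Put $\mu=\sum_{z\notin S}\|y_z\|$. This step is the orthogonal projection onto tensors with $y_z=0$ outside $S$, so it moves $y$ by at most $\sqrt2\mu$. It lowers $\sum_z\|y_z\|$ by at least $\mu/(s+1)\ge\mu/N$ and raises the sum over pairs by at most $2N^2\mu$. Hence $\Gamma^{(t)}$ drops by at least $N^2\mu\ge\sqrt2\mu$.

The second step replaces the coefficients in each $B\in\calP$ by their mean $\bar y_B$. By convexity, it increases neither $\sum_z\|y_z\|$ nor the sum over pairs that do not share a member of $\calP$. It removes the remaining pair terms. Their sum is at least $\sum_B\sum_{z\in B}\|y_z-\bar y_B\|$, which bounds the displacement because $\sum_zy_z$ is unchanged.

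Thus $\Gamma^{(t)}(y)-\Gamma^{(t)}(P^{(t)}y)\ge\|y-P^{(t)}y\|$. Projections in the other factors do not increase $\Gamma^{(t)}$, and $\|y-P_\calP^{\otimes r}y\|\le\sum_t\|y-P^{(t)}y\|$. Take $\Gamma_r=\sum_t\Gamma^{(t)}$.
\end{proof}

\subsubsection{Decoding a Union of Blocks}
The next lemma splits the norm of a tensor among labels. The splitting does not depend on the packing, yet it nearly commutes with the projection of every packing.

\begin{lemma}\label{lem:decoder}
There is an absolute constant $c_1>0$ with the following property. For every $r\ge1$ there are seminorms $(|\cdot|_A)_{A\in\calA}$ on $H^{\otimes r}$ with $\sum_A|y|_A^2=\|y\|^2$. Moreover, let $\beta=(2^{N+1}e^{-c_1r/N^8})^{1/2}$, let $\calP$ be a packing, let $\|y\|\le1$, and put $y'=P_\calP^{\otimes r}y$. Then
\[
|y'|_A\le\beta\quad\text{if $A$ is invalid},\qquad
|y'|_A^2\le|y|_A^2+2\beta\|y-y'\|\quad\text{if $A$ is valid}.
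\]
\end{lemma}

\begin{proof}
Let $\omega_1,\ldots,\omega_r$ be independent standard Gaussian vectors of the Euclidean space $H$. The map $y\mapsto y(\omega)\coloneqq\dotp y{\omega_1\otimes\cdots\otimes\omega_r}$ is an isometry into $L^2$. Put $\phi(k)=k-k^2/(8N^2)$ and define the scores
\[
Z_A=\frac{|A|^2}{2\phi(|A|)^2}\Big(\frac1r\sum_{t=1}^r\dotp{\omega_t}{g_A}^2-\|g_A\|^2\Big).
\]
Let $\hat A$ maximize $Z_A$ over $\calA$, with ties broken by a fixed order. Set $|y|_A^2=\Ex[y(\omega)^2\one\{\hat A=A\}]$. These squares sum to $\|y\|^2$. The other claims are trivial for the empty packing, so assume $\calP\ne\emptyset$ and write $P=P_\calP$.

\emph{Step 1: a margin for noiseless scores.}
Let $\rho=P\rho P$ be a positive semidefinite operator on $H$ with trace one. Put $\|u\|_\rho=\dotp u{\rho u}^{1/2}$ and
\[
h_A=\frac{\|\sum_{z\in A}g_z\|_\rho}{\phi(|A|)},\qquad h=\max_{A\in\calA}h_A .
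\]
We claim that
\begin{equation}\label{eq:margin}
h_A^2\le h^2-\frac1{8N^4}\qquad\text{for every invalid }A.
\end{equation}
For $u$ in the range of $P$, we have $\sum_{B\in\calP}|B|\dotp u{g_B}^2=\sum_zu_z^2+(s+2)(\sum_zu_z)^2\ge\|u\|^2$. Hence $\sum_B|B|\,\|g_B\|_\rho^2\ge1$. Since $h\ge\|g_B\|_\rho$ for every $B$, we get $h^2\ge1/N$.

Call the members of $\calP$ and the set $\set N\setminus S$ \emph{classes}. The vector $Pg_z$ depends only on the class of $z$. Suppose first that $A$ contains some but not all of a class. Obtain $A^+$ and $A^-$ by adding and removing one element of that class, and let $k=|A|$. By convexity,
\[
\phi(k)h_A\le\frac12\Big\|\sum_{z\in A^+}g_z\Big\|_\rho+\frac12\Big\|\sum_{z\in A^-}g_z\Big\|_\rho
\le h\,\frac{\phi(k+1)+\phi(k-1)}2=h\Big(\phi(k)-\frac1{8N^2}\Big).
\]
This includes the case $A^-=\emptyset$, and it gives $h_A\le h(1-1/(8N^3))$.

Any other invalid $A$ contains all of $\set N\setminus S$, which is at least half of $A$. By \eqref{eq:proj}, $\|g_z\|_\rho\le h$ for $z\in S$, and $\|g_z\|_\rho\le hs/(s+1)\le h(1-1/N)$ for $z\notin S$. Therefore
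\[
h_A\le h\,\frac{1-1/(2N)}{1-1/(8N)}\le h\Big(1-\frac1{4N}\Big).
\]
In both cases \eqref{eq:margin} follows from $h^2\ge1/N$.

\emph{Step 2: concentration.}
Let $u$ be a unit tensor in the range of $P^{\otimes r}$, and reweight the Gaussian law by the density $u(\omega)^2$. Contracting $u$ with $\omega_1,\ldots,\omega_{t-1}$ gives a linear map $Y$ from $H$ to $H^{\otimes(r-t)}$ with $Y=YP$. Under the new law, the conditional density of $\omega_t$ given the past, relative to the Gaussian, is $\dotp{\omega_t}{\rho_t\omega_t}$, where $\rho_t=Y^*Y/\operatorname{tr}(Y^*Y)$.

For a unit vector $e\in H$, the conditional law of $\dotp{\omega_t}e^2$ is therefore a mixture of $\chi^2_3$, with weight $\|e\|_{\rho_t}^2$, and $\chi_1^2$. It has mean $1+2\|e\|_{\rho_t}^2$ and is subexponential with absolute constants. Put $\rho=r^{-1}\sum_t\rho_t$ and $\delta=1/(40N^4)$. Bernstein's inequality for martingales shows that
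\[
\Big|\frac1r\sum_t\dotp{\omega_t}e^2-1-2\|e\|_\rho^2\Big|\le\delta
\]
except with probability $2e^{-c_1r/N^8}$. Apply this to $e=g_A/\|g_A\|$ for all $A$, and use $\|g_A\|^2\le2$. Except with probability $\beta^2$, we have $|Z_A-h_A^2|\le2\delta$ for all $A$, and then $\hat A$ is valid by \eqref{eq:margin}. Returning to the Gaussian law,
\begin{equation}\label{eq:bad}
\Ex[y'(\omega)^2\one\{\hat A\text{ is invalid}\}]\le\beta^2 .
\end{equation}
This proves the first claim.

\emph{Step 3: valid labels.}
Let $\tilde A$ maximize $Z_A$ over valid sets, with the same order for ties. For valid $A$ we have $Pg_A=g_A$. Thus $\tilde A$ and $y'(\omega)$ are functions of $(P\omega_t)_t$, while $(y-y')(\omega)$ has conditional mean zero given $(P\omega_t)_t$. Also, for valid $A$,
\[
\one\{\hat A=A\}=\one\{\tilde A=A\}-\one\{\tilde A=A,\ \hat A\text{ is invalid}\}.
\]
By \eqref{eq:bad} and Cauchy--Schwarz, $|\Ex[y'(\omega)(y-y')(\omega)\one\{\hat A=A\}]|\le\beta\|y-y'\|$. Expanding $|y|_A^2$ proves the second claim.
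\end{proof}

Put $\zeta=2^{-N/2}/100$. From now on, fix $r=2^{k_0}$ between $CN^{10}$ and $2CN^{10}$, where the absolute constant $C$ is large enough that
\begin{equation}\label{eq:r}
4rN^4\beta\le\zeta^2 .
\end{equation}
In particular, $k_0=O(\log N)$.

\subsubsection{Links}
\begin{definition}
A \emph{link} from a cone $\calC$ to a cone $\calC'$ is a compact convex set $\calL\subset\calC\times\calC'$ containing $0$ such that:
\begin{enumerate}[label=(L\arabic*),nosep,leftmargin=3em]
\item $\|p\|\le1$ and $\|p'\|\le1$ for all $(p,p')\in\calL$;
\item every unit vector of $\calC$ is the first component of an element of $\calL$;
\item $\|p'\|\ge\|p\|^2-0.03$ for all $(p,p')\in\calL$.
\end{enumerate}
\end{definition}

A packing acts on $H^{\otimes 2^k}$ by $P_\calP^{\otimes 2^k}$, and on $\RR^\calA$ by setting the invalid coordinates to zero. Define
\begin{align*}
\calL_k&=\operatorname{conv}\{(y,y\otimes y):y\in\calC_{2^k},\ \|y\|\le1\},\qquad0\le k<k_0,\\
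\calL_{k_0}&=\Big\{(y,a)\in\calC_r\times\RR_+^\calA:\ \|y\|,\|a\|\le1,\
\sqrt{|y|_A^2+\zeta^2}+\tfrac\beta\zeta\Gamma_r(y)\le a_A+3\zeta\ \ \forall A\Big\}.
\end{align*}
For a link $\calL$ and a finite set $I$, define its \emph{parallel sum}
\[
\calL^I=\big\{\big((t_vp_v)_{v\in I},(t_vp'_v)_{v\in I}\big):\ t\in\RR_+^I,\ \|t\|\le1,\ (p_v,p_v')\in\calL\big\}.
\]

\begin{lemma}\label{lem:links}
Each of $\calL_0,\ldots,\calL_{k_0}$ is a link and is mapped into itself by every packing. Their parallel sums are links and are mapped into themselves when a separate packing acts on each index $v$.
\end{lemma}

\begin{proof}
Let $k<k_0$. Properties (L1) and (L2) are immediate, and a packing maps generators to generators. An element of $\calL_k$ has the form $(\Ex y,\Ex\,y\otimes y)$ for a random $y$. With $\tilde y$ an independent copy, $\|\Ex\,y\otimes y\|^2=\Ex\dotp y{\tilde y}^2\ge\|\Ex y\|^4$, which gives (L3).

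The set $\calL_{k_0}$ is compact and convex, contains $0$, and satisfies (L1). By \eqref{eq:r}, $\frac\beta\zeta\Gamma_r\le\zeta$ on the unit ball, so $a_A=|y|_A$ gives (L2). The constraints imply $|y|_A\le a_A+3\zeta$. Hence $\|y\|\le\|a\|+3\zeta2^{N/2}=\|a\|+0.03$, which gives (L3).

Now apply a packing to $(y,a)\in\calL_{k_0}$, and let $y'$ be the image of $y$. If $A$ is valid, the square root increases by at most $\frac\beta\zeta\|y-y'\|$ by Lemma~\ref{lem:decoder}, and the seminorm term decreases by at least that much by Lemma~\ref{lem:seminorm}. If $A$ is invalid, the new left-hand side is at most $\sqrt{\beta^2+\zeta^2}+\zeta\le3\zeta$. All constraints are therefore preserved.

A parallel sum is compact. It is convex because $t\calL+t'\calL=(t+t')\calL$ for $t,t'\ge0$. Property (L1) and invariance are immediate, and (L2) follows by taking the $t_v$ to be the norms of the components. Finally, by Cauchy--Schwarz,
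\[
\|(t_vp'_v)_v\|\ge\sum_vt_v^2\|p_v'\|\ge\sum_vt_v^2\|p_v\|^2-0.03 .\qedhere
\]
\end{proof}

\subsection{The Hard Instance}
For functions $\Psi(\cdot;z)$ and $A\in\calA$, write $\Psi_A=|A|^{-1}\sum_{z\in A}\Psi(\cdot;z)$.

\begin{proposition}\label{prop:core}
There is an absolute constant $\eps_0\in(0,1)$ with the following property. For all $N\ge2$ and $J\ge1$, there exist a finite-dimensional Euclidean space $E$, numbers $1\le M=O(J\log N)$ and $\nu>0$, functions $G$ and $\Psi(\cdot;z)$ on $E$ for $z\in\set N$, and an orthogonal projection $\Pi_\calP$ of $E$ for each packing, such that:
\begin{enumerate}[label=(\roman*)]
\item $G$ and $\Psi(\cdot;z)$ are $O(1)$-smooth, $\|\nabla G\|\le2\sqrt M$, and $\|\nabla\Psi(\cdot;z)\|\le1/2000$;
\item if $\|x-\Pi_\calP x\|\le\nu$, then $G(x)=G(\Pi_\calP x)$ and $\Psi_B(x)=\Psi_B(\Pi_\calP x)$ for all $B\in\calP$;
\item if $\calP$ has at most $J$ members and $\Pi_\calP x=x$, then $\|x-\nabla G(x)-\nabla\Psi_{\set N}(x)\|>\eps_0$.
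\end{enumerate}
\end{proposition}

The loss of example $z$ will be a rotated and rescaled copy of $\frac12\|x\|^2-G(x)-\Psi(x;z)$.

\subsubsection{Construction}
\paragraph{Levels.}
A \emph{history} of length $j$ is a sequence $v\in\calA^j$, and $\cup v$ denotes the union of its entries. For $j=0,\ldots,J$, stage $j$ consists of a label level followed by $k_0+1$ tensor levels:
\[
a_j\in\RR^{\calA^j},\qquad y_{j,k}\in(H^{\otimes2^k})^{\calA^j}\quad(k=0,\ldots,k_0).
\]
A last label level $a_{J+1}\in\RR^{\calA^{J+1}}$ follows stage $J$. Note that $a_0$ is a scalar. Let $E$ be the direct sum of these $M=(J+1)(k_0+2)+1$ levels. We also write $x_{[i]}$ for the $i$th level of $x\in E$. Each level has an acute cone $\calC_{[i]}$, which is an orthant or a direct sum of copies of $\calC_{2^k}$.

\paragraph{Projections.}
A history is \emph{valid} for $\calP$ if its entries are valid and pairwise disjoint. For valid $v$, let $\calP_v$ consist of the members of $\calP$ disjoint from $\cup v$. For invalid $v$, let $\calP_v=\emptyset$. Then $(v,A)$ is valid for $\calP$ exactly when $A$ is valid for $\calP_v$.

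The projection $\Pi_\calP$ sets the label coordinates of invalid histories to zero and applies $P_{\calP_v}^{\otimes2^k}$ to each $y_{j,k,v}$. Let $\Gamma(x)$ be the sum of the $\ell_1$ norms of all label levels and of all $\Gamma_{2^k}(y_{j,k,v})$. Lemma~\ref{lem:seminorm} gives
\begin{equation}\label{eq:Gamma}
\Gamma(x)-\Gamma(\Pi_\calP x)\ge\|x-\Pi_\calP x\|.
\end{equation}

\paragraph{Parameters.}
We use an absolute constant $\kappa\in(0,1/100]$, fixed in the proof of (i), and set
\[
\theta=\kappa/10,\qquad\lambda=\eps_0=\theta/12 .
\]
We also use a small $\tau\in(0,\lambda/2]$ depending on $N$ and $J$, fixed in the same proof. Finally, we choose $\nu\in(0,\tau]$ such that $\nu\Gamma\le\tau\|\cdot\|$ on $E$.

\paragraph{Smoothing.}
Let $W\subset E$ be closed and convex, with $0\in W$ and $\Pi_\calP W\subset W$ for every packing. For $\mu>0$, put
\[
\Phi_{W,\mu}(x)=\max_{w\in W}\Big\{\dotp xw-\frac\mu2\|w\|^2-\nu\Gamma(w)\Big\}.
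\]
This is the conjugate of a $\mu$-strongly convex function. It is therefore $(1/\mu)$-smooth, and its gradient is the maximizer. If $\|x-\Pi_\calP x\|\le\nu$, then by \eqref{eq:Gamma} replacing $w$ with $\Pi_\calP w$ does not decrease the objective. The maximum can then be restricted to the range of $\Pi_\calP$, so
\begin{equation}\label{eq:flat}
\Phi_{W,\mu}(x)=\Phi_{W,\mu}(\Pi_\calP x)\qquad\text{whenever }\|x-\Pi_\calP x\|\le\nu .
\end{equation}

\paragraph{The common part.}
For each $i<M$ we define a set $W_i$ supported on levels $i$ and $i+1$. If level $i$ is $y_{j,k}$, let
\[
W_i=\{(p,p'/8):(p,p')\in\calL_k^{\calA^j}\}.
\]
If level $i$ is a label level, let $W_i=\{(p,0):p\ge0,\ \|p\|\le1\}$. By Lemma~\ref{lem:links}, every $\Pi_\calP$ maps these sets into themselves. Set
\[
G(x)=a_0+\sum_{i<M}\Phi_{W_i,\lambda}(x).
\]

\paragraph{The example-dependent part.}
Write $X_j=(a_j,y_{j,0})$ and $X_{j,v}=(a_{j,v},y_{j,0,v})$. For either kind of variable $X$, let $q(X)=\Phi_{W,1}(x)$, where $W$ is the whole subspace of $E$ belonging to that variable. Then $q$ is $1$-smooth, and
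\begin{equation}\label{eq:q}
\tfrac12(\|X\|-\tau)_+^2\le q(X)\le\tfrac12\|X\|^2,\qquad\|\nabla q(X)\|\le\|X\|.
\end{equation}
Fix infinitely differentiable functions $\chi_1,\chi_2,\chi_3\colon\RR\to[0,1]$ such that
\begin{itemize}[nosep]
\item $\chi_1=0$ on $(-\infty,1]$ and $\chi_1=1$ on $[2,\infty)$;
\item $\chi_2=1$ on $[0.1,3]$ and $\chi_2=0$ outside $[0.05,4]$;
\item $\chi_3=0$ on $(-\infty,0.01]$ and $\chi_3=1$ on $[0.04,\infty)$.
\end{itemize}
Define
\begin{align*}
\psi_j(x;z)&=\sum_{v\in\calA^j}\chi_1\big(q(X_{j,v})/\tau^2\big)\,\one\{z\notin\cup v\}\,a_{j,v}\dotp{y_{j,0,v}}{g_z},\\
\Psi(x;z)&=\kappa\sum_{j=0}^Je^{-s_j(x)}\chi_2(q(X_j))\,\psi_j(x;z),\qquad s_j(x)=\sum_{l=j+1}^J\chi_3(q(X_l))^2 .
\end{align*}
The indicator silences the examples named in a history. The weights $e^{-s_j}$ keep the total noise bounded.

\subsubsection{Proof of Proposition~\ref{prop:core}}
\begin{proof}[Proof of (i)]
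Each level belongs to at most two of the sets $W_i$. Thus $G$ is $(2/\lambda)$-smooth, and each level of $\nabla G$ has norm at most $2$.

Each summand of $\psi_j$ is a quadratic form in $X_{j,v}$, with Hessian $O(1)$, multiplied by a cutoff. By \eqref{eq:q}, the cutoff equals one when $\|X_{j,v}\|\ge3\tau$. Elsewhere its first and second derivatives are $O(1/\tau)$ and $O(1/\tau^2)$. Here and below, second derivatives are taken almost everywhere along lines. Hence the summand is $O(1)$-smooth, and its gradient is within $O(\tau)$ of that of the quadratic form. The summands involve disjoint variables, so $\psi_j$ is $O(1)$-smooth. It vanishes near $0$. We choose $\tau$ so small that
\begin{equation}\label{eq:tau}
\text{deleting all factors $\chi_1$ changes $\nabla\psi_j$ by at most $1/2000$.}
\end{equation}

The function $\chi_2(q(X_j))\psi_j$ vanishes for $\|X_j\|\ge3$, so it and its first two derivatives are $O(1)$. The terms of $s_j$ also involve disjoint variables. Hence $\|\nabla s_j\|^2=O(s_j)$, and the second derivatives of $s_j$ are $O(1)$. The $j$th summand of $\Psi/\kappa$ therefore has first and second derivatives $O((1+s_j)e^{-s_j})$.

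At a given $x$, only indices with $q(X_j)\ge0.05$ contribute. The $k$th largest such index has $s_j\ge k-1$. Since $\sum_kke^{-k}<\infty$, the first two derivatives of $\Psi/\kappa$ are bounded by an absolute constant, independent of $\kappa$, $\tau$ and $\nu$. We choose $\kappa$ so that $\|\nabla\Psi\|\le1/2000$.
\end{proof}

\begin{proof}[Proof of (ii)]
The empty history is valid, so $\Pi_\calP$ preserves $a_0$. By \eqref{eq:flat}, $G$ and all the functions $q$ have the same values at $x$ and at $\Pi_\calP x$. It remains to consider the summand of $\psi_j$ for a history $v$, averaged over $z\in B\in\calP$.

If $v$ is invalid, then $\|X_{j,v}\|\le\nu\le\tau$ at both points, and the factor $\chi_1$ vanishes. If $v$ is valid and $B\subset\cup v$, then all the indicators vanish. Otherwise $B\in\calP_v$ and all the indicators equal one. The average is then the cutoff times $a_{j,v}\dotp{y_{j,0,v}}{g_B}$. This is unchanged by the projection because $P_{\calP_v}g_B=g_B$.
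\end{proof}

\begin{proof}[Proof of (iii)]
Suppose that the stated norm is at most $\eps_0$. Put $w=\nabla G(x)$, so that
\[
\|x-w\|\le\eps_0+1/2000\le10^{-3}.
\]
Each $w_{[i]}$ is a sum of elements of the acute cone $\calC_{[i]}$, and is thus at least as long as each of them. Call a level \emph{quiet} if its norm at $x$ is at most $\theta$, and recall that $\theta\le10^{-3}$. There is no valid history of length $J+1$, so $a_{J+1}=0$. We show by backward induction over the stages that every level is quiet. This is a contradiction, since the $a_0$ component of $w$ is at least $1$.

\emph{An inequality for one level.}
Let $(p,p'/8)$ be the maximizer defining $\Phi_{W_i,\lambda}(x)$, and let $d_i=\dist(x_{[i]},\calC_{[i]})$. The penalty $\frac\lambda2\|\cdot\|^2+\nu\Gamma$ is at most $2\lambda$ on $W_i$. By (L2), we may test the maximum with the normalized projection of $x_{[i]}$ onto its cone, or with $0$ if that projection vanishes. This gives
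\[
\|x_{[i]}\|-d_i-\tfrac18\|x_{[i+1]}\|-2\lambda
\le\Phi_{W_i,\lambda}(x)\le\|p\|\,\|x_{[i]}\|+\tfrac18\|x_{[i+1]}\|.
\]
For a label level, the same holds without the terms in $x_{[i+1]}$. For a tensor level whose successor is quiet, we have $\|p'\|/8\le\|w_{[i+1]}\|\le0.002$, and (L3) gives $\|p\|\le1/2$. We conclude that
\begin{equation}\label{eq:step}
\|x_{[i]}\|\le2d_i+\theta/2+4\lambda=\theta+2(d_i-\eps_0)
\end{equation}
for every tensor level with a quiet successor, and for every label level with $\|p\|\le1/2$.

\emph{The induction step.}
Assume that all levels after stage $j$ are quiet. The function $\Psi$ does not depend on $y_{j,k}$ for $k\ge1$, so $d_i\le\eps_0$ at those levels. By \eqref{eq:step}, they are quiet, successively for $k=k_0,\ldots,1$. At the two remaining levels we have $d_i\le10^{-3}$. In particular, $\|y_{j,0}\|\le0.003$. Let $p$ now denote the maximizer at the label level $a_j$.

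Suppose that $\|p\|\le1/2$. Then \eqref{eq:step} also gives $\|a_j\|\le0.003$. Both $\chi_2(q(X_j))$ and $\chi_3(q(X_j))$ vanish near $x$, so $\Psi$ is locally independent of $X_j$. Hence $d_i\le\eps_0$ at both levels, and a second use of \eqref{eq:step} shows that both are quiet.

Suppose instead that $\|p\|>1/2$. The $a_j$ component of $w$ is nonnegative and has norm in $[1/2,2]$. The positive and negative parts of $a_j$ therefore satisfy $\|a_j^+\|\ge0.499$ and $\|a_j^-\|\le10^{-3}$, and $0.49\le\|X_j\|\le2.01$. By \eqref{eq:q}, $\chi_2(q(X_j))=\chi_3(q(X_j))=1$ near $x$. Also $s_j=0$, since the later levels are quiet. Thus the gradient of $\Psi_{\set N}$ in $y_{j,0}$ is $\kappa$ times that of the average of $\psi_j$. Put
\[
\bar g_v=\frac1N\sum_{z\notin\cup v}g_z,\qquad u=(a_{j,v}^+\,\bar g_v)_v .
\]
The vector $u$ lies in the cone of level $y_{j,0}$. Only valid histories have $a_{j,v}\ne0$. For these, $|\cup v|\le N/2$, and so $1/2\le\|\bar g_v\|\le\sqrt2$. Hence $\|u\|\ge0.24$. By \eqref{eq:tau}, with $i$ the index of this level,
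\[
y_{j,0}=w_{[i]}+\kappa u+e,\qquad
\|e\|\le\eps_0+\kappa\Big(\frac{\sqrt2}{1000}+\frac1{2000}\Big)\le\eps_0+\frac\kappa{500}.
\]
Acuteness gives $\|y_{j,0}\|\ge0.24\kappa-\kappa/120-\kappa/500>0.22\kappa$. But $d_i\le\|e\|$, so \eqref{eq:step} gives $\|y_{j,0}\|\le\theta+\kappa/250<0.11\kappa$. This case is impossible, and the induction is complete.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:gap} and~\ref{thm:sample}}
We treat both theorems together, with integers $N$, $J$ and $m$ chosen at the end. Take the objects of Proposition~\ref{prop:core}, and put $D=\dim E$ and $R=3\sqrt M+1$. By (i) and (iii), we can fix $\nu_0\in(0,\nu]$ such that
\begin{equation}\label{eq:near}
\|x-\nabla G(x)-\nabla\Psi_{\set N}(x)\|>\eps_0/2
\qquad\text{if }|\calP|\le J\text{ and }\|x-\Pi_\calP x\|<\nu_0 .
\end{equation}

\paragraph{The random instance.}
Let $d_0>D$. Fix a radial $1$-Lipschitz map $\pi\colon\RR^{d_0}\to\RR^{d_0}$ that equals the identity on the ball of radius $R$, takes values in the ball of radius $2R$, and has second derivative $O(1/R)$. Let $U_1,\ldots,U_m\colon E\to\RR^{d_0}$ be independent Haar-distributed linear isometries. For $x=(x^1,\ldots,x^m)\in\RR^{md_0}$, put $\hat x^l=U_l^*\pi(\sqrt m\,x^l)$. An example $\xi=(l,z)$ is uniform on $\set m\times\set N$, and we call $l$ its \emph{chain}. Its loss is
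\[
f(x;l,z)=\frac12\|x\|^2-\frac1m\sum_{l'=1}^mG(\hat x^{l'})-\Psi(\hat x^l;z).
\]
Then $F(x)=m^{-1}\sum_lF^l(\sqrt m\,x^l)$, where $F^l(u)=\frac12\|u\|^2-(G+\Psi_{\set N})(U_l^*\pi(u))$.

By (i) and the choice of $R$, the function subtracted in $F^l$ is $3\sqrt M$-Lipschitz and $O(1)$-smooth. Hence, for an absolute constant $C_0$:
\begin{itemize}[nosep]
\item $F$ is $C_0$-smooth and $F(0)-\inf F\le9M/2$;
\item $\|\nabla f(x;\xi)-\nabla F(x)\|\le\sqrt m$;
\item $\Ex\|\nabla f(x;\xi)-\nabla f(y;\xi)\|^2\le C_0^2m\|x-y\|^2$;
\item if $m=1$, every loss is $C_0$-smooth and has initial gap at most $9M/2$.
\end{itemize}
For the third item, note that the last term of $f$ is $O(m)$-smooth and depends on only one uniformly chosen $x^l$.

\paragraph{Confining the method.}
Condition on the examples and on the randomness of the method. Let $\mathcal F$ be a family of disjoint nonempty subsets of $\set n$. Intersecting its members with the examples of chain $l$, and discarding empty intersections, gives a family $\calP_l$ of sets of values $z$. Call chain $l$ \emph{blocked} for $\mathcal F$ if no such intersection repeats a value and $\calP_l$ is a packing with at most $J$ members.

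Define the \emph{ideal run} for $\mathcal F$ by replacing $\hat x^l$ with $\Pi_{\calP_l}\hat x^l$ in all losses, for every blocked chain $l$. For such a chain, the ideal run depends on $U_l$ only through $U_l\Pi_{\calP_l}$. Given this restriction and the other isometries, the rest of $U_l$ is Haar-distributed in the orthogonal complement. Every query point or output $x$ of the ideal run therefore satisfies
\[
\Ex\|\hat x^l-\Pi_{\calP_l}\hat x^l\|^2\le\frac{4R^2D}{d_0-D}.
\]
There are at most $(n+1)^n$ families $\mathcal F$. Choose
\[
d_0\ge D+400\,(n+1)^n\,m\,(Q+1)R^2D/\nu_0^2 .
\]
By Markov's inequality and a union bound, with probability at least $0.99$ we have
\begin{equation}\label{eq:confined}
\|\hat x^l-\Pi_{\calP_l}\hat x^l\|<\nu_0
\end{equation}
simultaneously for all $\mathcal F$, all chains blocked for $\mathcal F$, and all points of its ideal run.

Work on this event. Let $\mathcal F$ be a family such that every batch of the real run is a union of its members. By (ii), the real and ideal losses of such a batch agree in a neighborhood of any point satisfying \eqref{eq:confined} for all blocked chains. By induction over the queries, the real run coincides with the ideal run for $\mathcal F$.

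Let $x$ be a query point or the output, let $l$ be blocked, and put $u=\sqrt m\,x^l$. If $\|u\|\ge R$, then $\|\nabla F^l(u)\|\ge1$. Otherwise,
\[
U_l^*\nabla F^l(u)=\hat x^l-\nabla G(\hat x^l)-\nabla\Psi_{\set N}(\hat x^l),
\]
which has norm greater than $\eps_0/2$ by \eqref{eq:near}. If at least half of the chains are blocked, it follows that
\[
\|\nabla F(x)\|^2=\frac1m\sum_l\|\nabla F^l(\sqrt m\,x^l)\|^2>\eps_0^2/9 .
\]

\paragraph{Scaling.}
Put $\alpha=3\eps/\eps_0$ and $\gamma=L/C_0$. Replace $f(x;\xi)$ with $(\alpha^2/\gamma)f(\gamma x/\alpha;\xi)$, and apply the preceding argument to the correspondingly rescaled method. The gradient lower bound becomes $\eps$, the smoothness constant becomes $L$, and the noise bound becomes $\alpha\sqrt m$. The mean-squared smoothness constant becomes $L\sqrt m$. The initial gap is $O(\eps^2J\log N/L)$. It is at most $\Delta$ whenever
\begin{equation}\label{eq:budget}
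J\log N\le c_2\,\Delta L/\eps^2,
\end{equation}
for an absolute constant $c_2\in(0,1)$.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Take $m=1$ and $N=50n^2$. For small enough $c$, the hypotheses imply \eqref{eq:budget} and $\alpha\le\sigma$. The examples are distinct with probability at least $0.99$. In that event, the single chain is blocked for every family of at most $J$ blocks. Thus no point of the run is $\eps$-stationary, with probability at least $0.98$ over the isometry, the examples and the method. By averaging, the same bound holds for some fixed isometry.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
With $T=\Delta L/\eps^2$, take $J=\lfloor c_2T/\log T\rfloor$, $N=2J$, and $m=\lfloor\sigma^2/\alpha^2\rfloor$. For small enough $c$, we have $J,m\ge1$ and $n\le mJ/2$, and \eqref{eq:budget} holds. Also $\alpha\sqrt m\le\sigma$ and $L\sqrt m\le L\sigma/\eps$. Let $\mathcal F$ consist of all singletons of $\set n$. Every chain with at most $J$ examples is blocked, and at most $n/J\le m/2$ chains have more. Averaging over the isometries gives a fixed instance on which the method fails.
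\end{proof}

\subsection{Proofs of the Remaining Results}
By smoothness, for any vector $g$,
\begin{equation}\label{eq:descent}
F(x-g/L)\le F(x)-\frac{\|\nabla F(x)\|^2}{2L}+\frac{\|g-\nabla F(x)\|^2}{2L}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:critical}]
A method with blocks of size at least $b$ uses at most $n/b$ blocks. Suppose that $n\le cbT/\log(bT)$. If $n\ge\max\{b,2\}$, then Theorem~\ref{thm:gap} applies with $J=\lfloor n/b\rfloor$. Otherwise the method uses at most one example, and we apply that theorem with $n=2$ and $J=1$. Theorem~\ref{thm:sample} gives the other term of the maximum.

For the upper bound, take $K=\lceil8T\rceil$ steps of size $1/L$ with fresh batches of size $b'=\max\{b,\lceil4\sigma^2/\eps^2\rceil\}$. By \eqref{eq:descent}, a uniformly chosen query point has expected squared gradient at most $2\Delta L/K+\sigma^2/b'\le\eps^2/2$. Markov's inequality completes the proof, since $Kb'\le45T\max\{b,\sigma^2/\eps^2\}$.
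\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reuse}]
Let $\ell=\lceil\frac14\log_2b\rceil$, and let $x_0,\ldots,x_{\ell-1}$ be the query points for one batch $\calB$. Let $\bar x_t$ be the iterates of gradient descent on $F$ from $x_0$ with the same step size. They are independent of the examples in $\calB$. With $\delta_t=(\Ex\|x_t-\bar x_t\|^2)^{1/2}$, smoothness of $F_\calB$ gives
\[
L\delta_{t+1}\le2L\delta_t+\sigma/\sqrt b,\qquad\text{so}\qquad L\delta_t\le(2^t-1)\sigma/\sqrt b .
\]
Hence, for $t<\ell$,
\[
\Ex\|\nabla F_\calB(x_t)-\nabla F(x_t)\|^2\le\big(2L\delta_t+\sigma/\sqrt b\big)^2\le4^\ell\sigma^2/b\le4\sigma^2/\sqrt b .
\]
Summing \eqref{eq:descent} over all $J\ell$ steps proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
The batch gradient is conditionally unbiased, and by \eqref{eq:test} its conditional second moment is at most $2\|\nabla F(x_k)\|^2$. Each step therefore lowers $F$ by at least $\|\nabla F(x_k)\|^2/(4L)$ in conditional expectation. Let $K$ be the number of steps before the first $\eps$-stationary iterate. Summing over those steps gives $\Ex K\le4\Delta L/\eps^2$, and each of them has $b_k\le\lceil\sigma^2/(\eta^2\eps^2)\rceil$. Markov's inequality completes the proof.
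\end{proof}

\end{document}
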